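\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Algo}{\mathrm{Algo}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Da}{\Lambda_\alpha}
\newcommand{\Db}{\Lambda_\beta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

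\title{Which Learning Algorithms Reach a Consensus in Predictive Loops?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that retrains on the opinions of its users also shapes those opinions. Wu, Abebe and Mendler-D\"unner proved that this loop drives a connected network to consensus as susceptibility to the platform, $\beta$, tends to one, provided that the platform reproduces every observed opinion exactly. We remove the assumption of perfect prediction and find the optimal rate. Consensus follows for every learning algorithm, however nonlinear or adaptive, whose predictions have no larger influence-weighted variance than its labels. This includes influence-weighted least squares with linear models, trees or neural networks. For $n$ individuals with a common peer susceptibility, equilibrium opinions differ by at most $(1+o(1))\frac{n^3}{54m}\frac{1-\beta}{\beta}$, where $m$ is an explicit measure of peer influence, and the constant is best possible. We then consider algorithms that ignore the network. We characterize the continuous ones that reach a consensus on every weighted network. Calibrated algorithms always reach one, but in the worst case only once $1-\beta$ is as small as $e^{-\Theta(n)}$. Ordinary least squares can fail altogether: on a path, it amplifies arbitrarily small innate differences into lasting disagreement.
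\end{abstract}

\section{Introduction}

People form their views in conversation with each other and in contact with content chosen by algorithms. The two channels are linked, because what people say after talking to their peers is the data on which the next model is trained. A theory of opinions on digital platforms therefore has to account for the learning algorithm.

Wu, Abebe and Mendler-D\"unner~\cite{WAM} proposed a model of this \emph{predictive loop}, in which rounds of Friedkin--Johnsen dynamics~\cite{FJ} alternate with rounds of retraining~\cite{PZMH}. Their main theorem \cite[Theorem~1]{WAM} says that equilibrium opinions on a connected graph approach a consensus as individuals become fully susceptible to the platform. It assumes \emph{perfect prediction}: the platform hands back to each individual exactly the opinion that was last expressed. A second theorem lets the platform fill in unobserved opinions by the observed mean. In both cases the loop is a fixed linear system with nonnegative coefficients.

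A fitted model need not be linear in its labels, can give some labels negative weight, and can change its structure from round to round. The simulations in~\cite{WAM} suggest that consensus survives with such models, and their analysis is left there as future work. The theorem also does not say how large the susceptibility must be on a network of a given size. We address both questions.

\subsection{Our work}

We keep the model of~\cite{WAM} and let the learning algorithm vary. The outcome turns out to depend on how individuals are weighted in training.

\begin{itemize}
\item \emph{Consensus for general learning algorithms, at the optimal rate.} Our main result, Theorem~\ref{thm:main}, replaces perfect prediction by one inequality: predictions have no larger variance than labels, when individuals are weighted by their influence. It bounds the largest difference between two opinions, at equilibrium and on average along every trajectory, and it tolerates violations of the inequality. With common susceptibilities, consensus holds uniformly over all such algorithms and all $n$-node graphs if and only if $(1-\beta)n^3\to0$. We determine the leading constant. To first order in the worst case, no such algorithm preserves more disagreement than perfect prediction.

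\item \emph{An exact criterion for algorithms that ignore the network.} A continuous algorithm reaches a consensus on all weighted networks if and only if it never exaggerates its labels at both extremes at once (Theorem~\ref{thm:char}). Calibration rules out exaggeration. However, the threshold $n^{-3}$ then becomes $e^{-\Theta(n)}$, and we prove both directions of this estimate (Theorem~\ref{thm:cal}).

\item \emph{Regression as a source of disagreement.} Ordinary least squares with one feature can maintain disagreement for all $\beta$ near one, including $\beta=1$ (Theorem~\ref{thm:ols}). On a long path, an arbitrarily small error in the weights of two individuals has the same effect. So the weighting in Theorem~\ref{thm:main} cannot be dropped.
\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Preliminaries and related work}

\paragraph{The social network graph.}
The population is a connected simple graph $\cG=([n],\cE)$ with $n\ge2$, adjacency matrix $A$, degree vector $d$ and diameter $D$. Its influence matrix is $W=\diag(d)^{-1}A$. In Theorem~\ref{thm:char} only, we allow positive edge weights. Then $A$ is the symmetric weight matrix and $d=A\one$.

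\subsection{Peer influence}

Individual $i$ has peer susceptibility $\alpha_i\in(0,1)$, and $\Da=\diag(\alpha_1,\dots,\alpha_n)$. Starting from $z_0=y$, the Friedkin--Johnsen (FJ) model iterates $z_{k+1}=(I-\Da)y+\Da Wz_k$. After $K\in\{1,2,\dots,\infty\}$ steps the opinions are $\Psi y$, where
\begin{equation}\label{eq:Psi}
\Psi=\sum_{0\le k<K}(\Da W)^k(I-\Da)+(\Da W)^K,\qquad (\Da W)^\infty:=0 .
\end{equation}
Feeding the outcome of one FJ process into the next gives the issue-sequence, or concatenated, FJ model. Its consensus properties and the resulting social power have been studied in~\cite{TW,WCB}. It is the case of perfect prediction with $\beta=1$.

We use two ideas from the study of averaging and random walks. The first is to track the variance dissipated by an averaging step, as in Nedi\'c et al.~\cite{NOOT}. The second is due to Aksoy, Chung, Tait and Tobin~\cite{ACTT}, who proved that the largest relaxation time of a random walk on $n$ vertices is $(1+o(1))n^3/54$. Our constant $54$ has the same origin, and we borrow their extremal graph and their way of counting edges off a shortest path. Their eigenvalue bound controls variance, and passing from variance to the largest difference of opinion can lose a factor of order $n$. We avoid this loss by applying the count to every level set of the opinions. Our exponential lower bound is similar in spirit to the slowdown of averaging under fluctuating degrees~\cite{OT}, although our graph is fixed.

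\subsection{Platform influence and performative prediction}

The closest model besides~\cite{WAM} is that of Acemoglu et al.~\cite{ALOS}, who add linear AI aggregators to DeGroot learning and compute the resulting consensus. In performative prediction, retraining is known to converge when the data react weakly to the model~\cite{PZMH}. Farina and Perdomo~\cite{FP} obtain stability from online learning, and Hardt~\cite{Hardt} controls strong feedback by regularizing or normalizing affine retraining maps. These works concern the convergence of the learner and do not bound disagreement in a network.

A stochastic matrix alternating with a regression step also appears in approximate dynamic programming. There, least squares is known to be stable under the stationary weighting and possibly unstable under others~\cite{TVR}; see~\cite{OGB} for reversible chains. Gordon~\cite{Gordon} contrasted approximators that average with those that exaggerate. These principles guided our choice of conditions. The usual stability proofs contract by the discount factor, which corresponds to $\beta$, whereas we need estimates that improve as $\beta\to1$.

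\paragraph{Mathematical conventions.}
The \emph{spread} of $v\in\mathbb R^n$ is $\osc(v)=\max_iv_i-\min_iv_i$. For positive weights $\pi$, we write $\Mean_\pi$, $\Var_\pi$, $\sd_\pi$ and $\Cov_\pi$ for the moments of a coordinate drawn with probability proportional to $\pi_i$. We set $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$. Inequalities between vectors or matrices are entrywise. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$, and in particular not on $K$.

\section{A model of predictive loops with general learners}

Individual $i$ has an innate opinion $x_i^*\in[0,1]$ and a platform susceptibility $\beta_i\in[0,1]$. Let $\Db=\diag(\beta_1,\dots,\beta_n)$. In round $t\ge1$ the platform deploys predictions $f^{(t)}\in[0,1]^n$. As in~\cite{WAM}, the initial opinions $y^{(t)}$ and the expressed opinions $x^{(t)}$ of that round are
\begin{equation}\label{eq:loop}
y^{(t)}=(I-\Db)x^*+\Db f^{(t)},\qquad x^{(t)}=\Psi y^{(t)} .
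\end{equation}
The platform then uses $x^{(t)}$ as labels to produce $f^{(t+1)}$. This step may depend on features, on the whole history and on random choices. Our bounds hold for each realized trajectory.

\subsection{Performative stability}

If the platform uses a fixed map $\Algo:[0,1]^n\to[0,1]^n$, then $f^{(t+1)}=\Algo(x^{(t)})$ with $x^{(0)}=x^*$. A \emph{stable point} is a solution of
\[
x_\PS=\Psi\big((I-\Db)x^*+\Db\Algo(x_\PS)\big).
\]
Perfect prediction is $\Algo(x)=x$. For continuous $\Algo$ a stable point exists by Brouwer's theorem. We assume neither uniqueness nor convergence.

\subsection{Influence weights}

Define
\begin{equation}\label{eq:w}
w=\diag(d)\,\Da^{-1}\big(I-(\Da W)^K\big)^{-1}(I-\Da)\one,\qquad \pi=w/\textstyle\sum_iw_i .
\end{equation}
Lemma~\ref{lem:Psi} shows that $\pi$ is the stationary distribution of $\Psi$. For $K=\infty$ we get $w_i=d_i(1-\alpha_i)/\alpha_i$. If $\alpha_i\equiv\alpha$, then
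\[
w=d/m,\qquad\text{where}\quad m:=\sum_{k=1}^K\alpha^k .
\]
In that case, weighting by influence means counting each individual once per social tie. On a regular graph this is the usual equal weighting.

\section{Consensus beyond perfect prediction}

We call a learning algorithm \emph{non-inflating} if
\begin{equation}\label{eq:NI}
\Var_\pi(f^{(t+1)})\le\Var_\pi(x^{(t)})\qquad\text{for all }t .
\end{equation}
For a fixed map we mean that $\Var_\pi(\Algo(x))\le\Var_\pi(x)$ for all $x$. Such an algorithm may be discontinuous, and it may predict values outside the range of its labels.

\subsection{Least squares does not inflate variance}

Condition~\eqref{eq:NI} follows from a standard first-order argument, which needs no convexity.

\begin{proposition}\label{prop:ls}
Let $\mathcal F\subseteq\mathbb R^n$ be a class of predictions and $\Omega:\mathcal F\to\mathbb R$ a penalty. Suppose that for all $f\in\mathcal F$ and $s\in[0,1]$, the vector $f_s=sf+(1-s)\Mean_\pi(f)\one$ lies in $\mathcal F$ and has $\Omega(f_s)\le\Omega(f)$. Then every local minimizer of $\sum_i\pi_i(x_i-f_i)^2+\Omega(f)$ over $\mathcal F$ satisfies $\Var_\pi(f)\le\Var_\pi(x)$. This inequality is preserved by averaging several predictors and by clipping to $[0,1]$.
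\end{proposition}

The proposition covers linear, ridge, lasso and kernel regression with an unpenalized intercept, isotonic regression, regression trees, and neural networks with an affine output layer. Any other predictor, such as a boosted ensemble, is covered after a final weighted linear regression of the labels on its output.

\subsection{Homogenizing force of retraining}

Let $\sigma$ be the maximum of $\sd_\pi(\Psi v)/\sd_\pi(v)$ over nonconstant $v$. A first consequence of~\eqref{eq:NI} is a bound on the variance in every round.

\begin{proposition}\label{prop:var}
We have $\sigma<1$, and every non-inflating algorithm satisfies
\[
\sd_\pi(x^{(t)})\le\frac{\sigma^t}2+\frac{\sigma}{1-\sigma}\Big(\sum_i\pi_i(1-\beta_i)^2\Big)^{1/2}.
\]
If $\beta_i\equiv\beta$, then $\limsup_t\sd_\pi(x^{(t)})\le\frac{\sigma(1-\beta)}{1-\sigma\beta}\sd_\pi(x^*)$. For $K=\infty$, perfect prediction attains the last bound on every graph, for a suitable nonconstant $x^*$.
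\end{proposition}

Only the average resistance to the platform enters the first bound, so some individuals may have $\beta_i=0$.

\subsection{Consensus at the optimal rate}

Consensus is a statement about every pair of individuals, so our main result concerns the spread. We state it for arbitrary predictions, in terms of their average inflation
\[
\varepsilon_T=\max\Big\{0,\ \frac1T\sum_{t=1}^T\big[\Var_\pi(f^{(t+1)})-\Var_\pi(x^{(t)})\big]\Big\}.
\]

\begin{theorem}[Consensus for general learners]\label{thm:main}
Consider a connected simple graph $\cG$, peer susceptibilities $\alpha_i\in(0,1)$, platform susceptibilities $\beta_i\in(0,1]$, and any $K$. Put
\[
\eta=\max_i\frac{1-\beta_i}{\beta_i},\qquad C=\frac{|\cE|\,D}{\alpha_{\min}(1-\alpha_{\max})^3}.
\]
There is a number $\Gamma\le C/2$, depending only on $\cG$, $\Da$ and $K$, for which (a) and (b) hold.
\begin{enumerate}
\item[(a)] For every $x^*$, every sequence of predictions and every $T\ge1$,
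\[
\Big(\frac1T\sum_{t=1}^T\osc(x^{(t)})^2\Big)^{1/2}\le\Big(\frac1T\sum_{t=1}^T\osc(y^{(t)})^2\Big)^{1/2}\le\Gamma\eta+\sqrt{C\Big(\varepsilon_T+\frac1{4T}\Big)} .
\]
\item[(b)] If $\alpha_i\equiv\alpha$, then $\displaystyle\Gamma\le\frac{n^3}{54m}+O_\alpha(n^2)$.
\item[(c)] The leading constant in (b) is optimal. Let $\alpha_i\equiv\alpha$. For all large $n$ there are an $n$-node graph and innate opinions such that, for every $K$ and every $\beta_i\equiv\beta\in(0,1)$, perfect prediction gives
\[
\osc(x_\PS)\ge\big(1-O_\alpha(1/n)\big)\frac g{1+g},\qquad\text{where}\quad g=\frac{n^3\eta}{54m}.
\]
\end{enumerate}
\end{theorem}

A non-inflating algorithm has $\varepsilon_T=0$. Noisy measurements, missing labels and inexact optimization affect the bound only through $\varepsilon_T$. At equilibrium we can also identify the consensus.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, every stable point of a non-inflating map $\Algo$ satisfies $\osc(x_\PS)\le\Gamma\eta$. If $\Algo$ also preserves $\Mean_\pi$ and $\eta>0$, then
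\[
\max_i|(x_\PS)_i-c^*|\le\Gamma\eta,\qquad\text{where}\quad c^*=\frac{\sum_i\pi_i\eta_ix_i^*}{\sum_i\pi_i\eta_i},\quad\eta_i=\frac{1-\beta_i}{\beta_i}.
\]
\end{corollary}

Taking $\Algo(x)=x$ and $\beta_i\equiv\beta\to1$ recovers \cite[Theorem~1]{WAM}, with $c^*=\Mean_\pi(x^*)$. The corollary shows that all mean-preserving non-inflating algorithms share this limit, whatever their features or model class. It also shows that the spread vanishes with no condition on the relative speeds at which the $\beta_i$ approach one. For a fixed common $\alpha$ and a common $\beta=\beta(n)$, parts (b) and (c) locate the threshold: the worst equilibrium spread on $n$ nodes tends to zero exactly when $(1-\beta)n^3\to0$.

The proof keeps a budget of variance. Peer interaction dissipates variance, and a non-inflating learner cannot restore it. All that is dissipated must therefore come from the pull of the innate opinions. This supply is at most proportional to $\eta$ times the mean absolute difference of opinions. It is linear in the disagreement, while the dissipation is quadratic.

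\section{Learning without influence weights}

A platform may not know the network, and it typically gives all users equal weight. We now ask what remains of the consensus theorem in that case.

\subsection{An exact criterion}

Say that predictions $f$ \emph{exaggerate} labels $x$ if there are individuals $u,v$ with $f_u=\max f$ and $f_v=\min f$ such that
\[
\min f<x_i<\max f\qquad\text{for }i\in\{u,v\}\text{ and for every }i\text{ with }x_i\ne f_i .
\]
Thus a highest prediction is too high, a lowest prediction is too low, and every mispredicted label lies strictly between the two.

\begin{theorem}[Characterization]\label{thm:char}
For a continuous map $\Algo:[0,1]^n\to[0,1]^n$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every connected weighted graph on $[n]$, all $\alpha_i\in(0,1)$, every $K$ and every $x^*$, the largest spread of a stable point tends to zero as $\min_i\beta_i\to1$.
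\item[(ii)] There is no $x\in[0,1]^n$ such that $\Algo(x)$ exaggerates $x$.
\end{enumerate}
\end{theorem}

Condition (ii) does not mention the network. It holds for perfect prediction and for smoothers with strictly positive weights. It also holds for the mean imputation rule of~\cite{WAM}, because an imputed value is extreme only when all predictions coincide. Edge weights are needed only to prove that (ii) is necessary.

\subsection{Calibrated algorithms}

Call an algorithm \emph{calibrated} if, in every round, each predicted value equals the unweighted mean label of the individuals who receive it. Examples are regression trees with mean-valued leaves, histogram estimators and isotonic regression, fitted to all labels. Calibrated predictions never exaggerate. The next result needs no continuity and allows the groups to change in every round.

\begin{theorem}[Calibration]\label{thm:cal}
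Let $K$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $b=\alpha_{\min}(1-\alpha_{\max})$. On every connected simple graph, every calibrated algorithm satisfies
\[
\limsup_{t\to\infty}\osc(x^{(t)})\le2\,(4/b)^{n-1}\max_i(1-\beta_i).
\]
\item[(b)] Let $\alpha_i\equiv\alpha$. There is $c=c(\alpha)>0$ with the following property. For each $n=16N+1$, $N\ge1$, there are an $n$-node tree of maximum degree three, a calibrated linear map $\Algo$ and innate opinions such that, for every $\beta_i\equiv\beta<1$, the stable point is unique, at least $n/4$ of its entries are within $8e^{-cn}/(1-\beta)$ of $0$, and at least $n/4$ are within this distance of $1$.
\end{enumerate}
\end{theorem}

The algorithm in (b) is the best least-squares predictor given one discrete feature. It keeps the population polarized until $1-\beta$ is exponentially small. If the same predictor is fitted with degree weights, Corollary~\ref{cor} gives consensus on the same tree as soon as $(1-\beta)n^2\to0$.

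\subsection{Disagreement under ordinary least squares}

Without calibration or influence weights, consensus can fail even in the limit. Consider the path on $\{0,\dots,2N\}$. Give the interior nodes training weight $\omega_i=2$ and the two endpoints weight $\omega_i=1+\rho$. Then $\rho=0$ is degree weighting and $\rho=1$ is ordinary least squares.

\begin{theorem}[Failure of consensus]\label{thm:ols}
Let $\alpha_i\equiv\alpha\in(0,1)$, let $K$ be arbitrary, and let $\rho\in(0,1]$. Put $\gamma=\rho/(2+\rho)$ and take $N>\gamma^{-2}(1-\alpha)^{-2}$. Define a feature by
\[
\phi_i=1-i/N\quad(0<i<2N),\qquad\phi_0=-\phi_{2N}=1-\gamma .
\]
Let $\Algo$ be $\omega$-weighted linear regression on $\phi$ with an intercept, clipped to $[0,1]$. There is $\beta_0<1$ such that the following holds whenever $\beta_i\equiv\beta\in(\beta_0,1]$. If $x^*\in[\frac14,\frac34]^n$ and $x_i^*>x^*_{2N-i}$ for all $i<N$, then $\osc(x^{(t)})\ge\frac14$ for all large $t$, and there is a stable point with spread at least $\frac14$.
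\end{theorem}

The admissible innate opinions include an open set containing points arbitrarily close to a consensus. So the loop enlarges disagreement here, which perfect prediction cannot do. The reason is that peer influence draws each endpoint toward a neighbor with a more extreme prediction. The regression gives this movement too much weight and responds with a steeper slope. This does not conflict with the simulations in~\cite{WAM}, which concern particular networks and features, but it shows that the behavior seen there is not universal.

\section{Discussion}

Consensus in predictive loops does not depend on accurate prediction. For a wide range of model classes, it is enough to train by least squares with each individual weighted by their influence. With equal weights, the same model classes can delay consensus exponentially or prevent it. The weighting of the training data is therefore part of how a platform shapes collective opinion.

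Some questions remain. Our leading constant is sharp for a common peer susceptibility, while for unequal susceptibilities we prove only $\Gamma\le C/2$. We have not determined the base of the exponential in Theorem~\ref{thm:cal}. Finally, Theorem~\ref{thm:char} concerns stable points, and we do not have an exact criterion for all trajectories.

\appendix

\section{Proofs}\label{app}

Write $w(S)=\sum_{i\in S}w_i$ and $|w|=w([n])$. For $v\in\mathbb R^n$ define
\begin{align*}
Q(v)&=|w|\Var_\pi(v), & \cD(v)&=Q(v)-Q(\Psi v),\\
J(v)&=\frac1{|w|}\sum_{i<j}w_iw_j|v_i-v_j|, & \cL(v)&=\sum_{\{i,j\}\in\cE}(v_i-v_j)^2=\langle v,(I-W)v\rangle_d .
\end{align*}
The Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{eq:path}
\osc(v)^2\le D\,\cL(v).
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:Psi}
The following hold for every $K$.
\begin{enumerate}
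\item[(i)] $\Psi$ is row-stochastic and $\Psi\ge(I-\Da)+\Da W(I-\Da)$. This also holds on weighted graphs.
\item[(ii)] $w^\top\Psi=w^\top$ and $d_i(1-\alpha_i)/\alpha_i\le w_i\le d_i/\alpha_i$.
\item[(iii)] Let $\alpha_i\equiv\alpha$. Then $\Psi=\psi(W)$ with $\psi(\mu)=\mathbb E[\mu^\tau]$, where $\tau\le K$ is a nonnegative integer random variable with $\Pr(\tau\ge k)=\alpha^k$ for $k\le K$. For $\mu\in[-1,1)$ we have $|\psi(\mu)|<1$ and
\[
1-\psi(\mu)\le m(1-\mu),\qquad\frac1{1-\psi(\mu)^2}\le\frac1{2m(1-\mu)}+\frac1{1-\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Indexing~\eqref{eq:Psi} by $K$, we have $\Psi_0=I$ and $I-\Psi_{K+1}=\Da(I-W)+\Da W(I-\Psi_K)$. By induction, and by taking a limit when $K=\infty$,
\begin{equation}\label{eq:S}
I-\Psi=S(I-W),\qquad S=\sum_{0\le k<K}(\Da W)^k\Da .
\end{equation}
Hence $\Psi\one=\one$. The inequality in (i) follows by discarding nonnegative terms in~\eqref{eq:Psi}.

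For (ii), let $r=(I-(\Da W)^K)^{-1}(I-\Da)\one$, so that $w=\diag(d)\Da^{-1}r$. The Neumann series gives $r\ge(I-\Da)\one$ and
\[
S\Da^{-1}r=\sum_{0\le k<K}(\Da W)^kr=(I-\Da W)^{-1}(I-\Da)\one=\one .
\]
In particular $r\le\one$, which proves the bounds on $w$. The matrix $\diag(d)S$ is symmetric because $A$ is. Therefore $S^\top w=\diag(d)S\Da^{-1}r=d$, and $w^\top(I-\Psi)=d^\top(I-W)=0$.

In (iii), the representation is a restatement of~\eqref{eq:Psi}. By~\eqref{eq:S},
\[
1-\psi(\mu)=(1-\mu)\sum_{k=1}^K\alpha^k\mu^{k-1}=\frac{\alpha(1-\mu)(1-(\alpha\mu)^K)}{(1-\alpha)+\alpha(1-\mu)} .
\]
The first expression is at most $m(1-\mu)$. The second is positive, and since $m=\alpha(1-\alpha^K)/(1-\alpha)$ it gives
\[
\frac1{1-\psi(\mu)}\le\frac1{m(1-\mu)}+\frac1{1-\alpha^K}.
\]
Also $1+\psi(\mu)\ge2\Pr(\tau=0)=2(1-\alpha)$. Now use $\frac2{1-\psi^2}=\frac1{1-\psi}+\frac1{1+\psi}$.
\end{proof}

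\begin{lemma}[Dissipation]\label{lem:diss}
For every $v$, $\cD(v)\ge2(1-\alpha_{\max})^3\cL(v)$.
\end{lemma}

\begin{proof}
Since $w^\top\Psi=w^\top$, the vectors $v$ and $\Psi v$ have the same mean, and
\[
\cD(v)=\sum_kw_k\Big[\sum_j\Psi_{kj}v_j^2-(\Psi v)_k^2\Big]=\sum_kw_k\sum_{i<j}\Psi_{ki}\Psi_{kj}(v_i-v_j)^2 .
\]
For each $k$, keep only the pairs consisting of $k$ and a neighbor $j$. By Lemma~\ref{lem:Psi}, such a pair has coefficient
\[
w_k\Psi_{kk}\Psi_{kj}\ge\frac{d_k(1-\alpha_k)}{\alpha_k}\,(1-\alpha_k)\,\frac{\alpha_k(1-\alpha_j)}{d_k}\ge(1-\alpha_{\max})^3 .
\]
Each edge is counted once from each endpoint.
\end{proof}

\begin{lemma}[Supply]\label{lem:supply}
Let $f\in[0,1]^n$ and $y=(I-\Db)x^*+\Db f$, with all $\beta_i>0$. Then $Q(y)-Q(f)\le2\eta J(y)$.
\end{lemma}

\begin{proof}
Let $c=\Mean_\pi(y)\in[0,1]$ and $z_i=\eta_i(x_i^*-c)$. All $z_i$ lie in $[-\eta c,\eta(1-c)]$, so $\osc(z)\le\eta$. Moreover $y_i-f_i=\eta_i(x_i^*-y_i)=z_i-\eta_i(y_i-c)$. By convexity of $Q$,
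\begin{align*}
Q(y)-Q(f)&\le2\sum_iw_i(y_i-c)(y_i-f_i)\le2\sum_iw_i(y_i-c)z_i\\
&=\frac2{|w|}\sum_{i<j}w_iw_j(y_i-y_j)(z_i-z_j)\le2\eta J(y).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Level sets]\label{lem:level}
For every $v$, $J(v)\le|w|\osc(v)/4$. If $J$ is formed with the weights $d$ in place of $w$, then
\[
J(v)\le\Big(\frac{(n-D)^2}8+6n\Big)\osc(v)+2\sqrt{|\cE|\,\cL(v)} .
\]
\end{lemma}

\begin{proof}
Let $H(p,q)=pq/(p+q)$ with $H(0,0)=0$, and let $U_s=\{i:v_i>s\}$. Then
\[
J(v)=\int_{\min v}^{\max v}H\big(w(U_s),w(U_s^c)\big)\,ds .
\]
The first claim follows from $H(p,q)\le(p+q)/4$.

For the second, fix a shortest path with $D$ edges. Every vertex has at most three neighbors on it, so at most $3n$ edges touch it. Fix $s$ and let $k_s$ be the number of edges between $U_s$ and $U_s^c$. Let $p$ and $q$ be the numbers of vertices off the path in $U_s$ and in $U_s^c$, so that $p+q\le n-D$. Delete the edges that touch the path or cross the cut. This lowers the total degree by at most $6n+2k_s$. The remaining degree sums of the two sides are at most $p^2$ and $q^2$. As $H$ is nondecreasing and $1$-Lipschitz in each argument,
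\[
H\big(d(U_s),d(U_s^c)\big)\le H(p^2,q^2)+6n+2k_s\le\frac{pq}2+6n+2k_s\le\frac{(n-D)^2}8+6n+2k_s .
\]
Finally, $\int k_s\,ds=\sum_{\{i,j\}\in\cE}|v_i-v_j|\le\sqrt{|\cE|\cL(v)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ls}}

Let $R(f)=\sum_i\pi_i(x_i-f_i)^2$. For $s<1$ close to one, local minimality and $\Omega(f_s)\le\Omega(f)$ give
\[
0\le R(f_s)-R(f)=(1-s)\big[2\Cov_\pi(x,f)-(1+s)\Var_\pi(f)\big].
\]
Divide by $1-s$ and let $s\to1$. This yields $\Var_\pi(f)\le\Cov_\pi(x,f)\le\sd_\pi(x)\sd_\pi(f)$, and hence the claim. Averaging preserves the inequality because $\sd_\pi$ is a seminorm. Clipping preserves it because $\Var_\pi(f)=\sum_{i<j}\pi_i\pi_j(f_i-f_j)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

Lemma~\ref{lem:diss} and connectivity give $\cD(v)>0$ for nonconstant $v$, so $\sigma<1$ by compactness. Since $|y_i^{(t)}-f_i^{(t)}|\le1-\beta_i$,
\[
\sd_\pi(f^{(t+1)})\le\sd_\pi(x^{(t)})\le\sigma\sd_\pi(f^{(t)})+\sigma\Big(\sum_i\pi_i(1-\beta_i)^2\Big)^{1/2}.
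\]
Iterating from $\sd_\pi(f^{(1)})\le\frac12$ proves the first bound. For the second, iterate $\sd_\pi(x^{(t)})\le\sigma\beta\sd_\pi(f^{(t)})+\sigma(1-\beta)\sd_\pi(x^*)$ instead.

For $K=\infty$ we have $\Psi^{-1}=I+\diag(w)^{-1}(\diag(d)-A)$. Thus $\Psi$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_w$, and it has a mean-zero eigenvector $v$ with eigenvalue $\sigma$. Scale $v$ so that $x^*=\frac12\one+v\in[0,1]^n$. Perfect prediction then converges to $\frac12\one+\frac{\sigma(1-\beta)}{1-\sigma\beta}v$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\kappa_1$ and $\kappa_2$ be the smallest constants such that
\[
\osc(v)\le\kappa_1\sqrt{\cD(v)}\quad\text{and}\quad J(v)\le\kappa_2\sqrt{\cD(v)}\qquad\text{for all }v,
\]
and set $\Gamma=2\kappa_1\kappa_2$. By~\eqref{eq:path} and Lemma~\ref{lem:diss}, $\kappa_1^2\le D/(2(1-\alpha_{\max})^3)$. By Lemma~\ref{lem:Psi}(ii), $|w|\le2|\cE|/\alpha_{\min}$. Hence $|w|\kappa_1^2\le C$. Lemma~\ref{lem:level} gives $\kappa_2\le|w|\kappa_1/4$, so $\Gamma\le C/2$.

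\paragraph{Part (a).}
The first inequality holds because $\Psi$ is row-stochastic. For the second, Lemma~\ref{lem:supply} gives
\[
\cD(y^{(t)})=Q(y^{(t)})-Q(x^{(t)})\le2\eta J(y^{(t)})+\big[Q(f^{(t)})-Q(f^{(t+1)})\big]+\big[Q(f^{(t+1)})-Q(x^{(t)})\big].
\]
Average over $t\le T$. The first bracket telescopes, and $Q(f^{(1)})\le|w|/4$. Let $E\ge0$ satisfy $E^2=\frac1T\sum_{t\le T}\cD(y^{(t)})$. By Cauchy--Schwarz, the average of $J(y^{(t)})$ is at most $\kappa_2E$. Therefore
\[
E^2\le2\eta\kappa_2E+|w|\Big(\varepsilon_T+\frac1{4T}\Big),\qquad\text{and so}\qquad E\le2\eta\kappa_2+\sqrt{|w|\Big(\varepsilon_T+\frac1{4T}\Big)} .
\]
The root mean square of $\osc(y^{(t)})$ is at most $\kappa_1E$, which proves (a).

\paragraph{Part (b).}
Multiplying $w$ by a constant does not change $\kappa_1\kappa_2$, so we replace $w=d/m$ by $d$. Lemma~\ref{lem:diss} then reads $\cD\ge2m(1-\alpha)^3\cL$. Note that $\alpha\le m\le\alpha/(1-\alpha)$.

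Let $u_1,\dots,u_n$ be eigenvectors of $W$, orthonormal for $\langle\cdot,\cdot\rangle_d$, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$. For $v=\sum_kc_ku_k$,
\[
\cL(v)=\sum_{k\ge2}(1-\mu_k)c_k^2,\qquad\cD(v)=\sum_{k\ge2}\big(1-\psi(\mu_k)^2\big)c_k^2 .
\]
Fix $i\ne j$ and put $\Delta_k=(u_k)_i-(u_k)_j$, so that $\Delta_1=0$. Orthonormality gives $\sum_k\Delta_k^2=1/d_i+1/d_j\le2$. Applying~\eqref{eq:path} with $c_k=\Delta_k/(1-\mu_k)$ for $k\ge2$ gives $\sum_{k\ge2}\Delta_k^2/(1-\mu_k)\le D$. For arbitrary $v$, Cauchy--Schwarz and Lemma~\ref{lem:Psi}(iii) now yield
\[
(v_i-v_j)^2\le\cD(v)\sum_{k\ge2}\frac{\Delta_k^2}{1-\psi(\mu_k)^2}\le\cD(v)\Big(\frac D{2m}+\frac2{1-\alpha}\Big).
\]
Thus $\kappa_1^2\le\frac D{2m}+\frac2{1-\alpha}$. By Lemma~\ref{lem:level},
\[
\kappa_2\le\Big(\frac{(n-D)^2}8+6n\Big)\kappa_1+\sqrt{\frac{2|\cE|}{m(1-\alpha)^3}} .
\]
Combining these bounds,
\[
\Gamma\le\Big(\frac Dm+\frac4{1-\alpha}\Big)\Big(\frac{(n-D)^2}8+6n\Big)+O_\alpha(n^{3/2})=\frac{D(n-D)^2}{8m}+O_\alpha(n^2).
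\]
Since $D(n-D)^2\le4n^3/27$ for $0\le D\le n$, part (b) follows.

\paragraph{Part (c).}
Join two cliques of size $k=\lfloor n/3\rfloor$ by a path with $L=n-2k+1$ edges. Let $v$ equal $1$ on one clique, $-1$ on the other, and interpolate linearly along the path. Then $\langle v,\one\rangle_d=0$, $\cL(v)=4/L$ and $\langle v,v\rangle_d\ge2k(k-1)$. Hence
\[
1-\mu_2\le\frac2{Lk(k-1)}=\big(1+O(1/n)\big)\frac{54}{n^3}.
\]
Put $\lambda=\psi(\mu_2)$. By Lemma~\ref{lem:Psi}(iii), $0<1-\lambda\le(1+O(1/n))\,54m/n^3$, so $\lambda>0$ for large $n$. Let $x^*$ be a linear combination of $\one$ and $u_2$ with minimum $0$ and maximum $1$. Under perfect prediction $x_\PS=(1-\beta)(I-\beta\Psi)^{-1}\Psi x^*$. Therefore
\[
\osc(x_\PS)=\frac{(1-\beta)\lambda}{1-\beta\lambda}=\frac{\eta\lambda}{\eta+1-\lambda}\ge\big(1-O_\alpha(1/n)\big)\frac g{1+g}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

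Let $f=\Algo(x_\PS)$ and $y=(I-\Db)x^*+\Db f$. Apply Theorem~\ref{thm:main}(a) to the constant sequence $f^{(t)}=f$, for which $\varepsilon_T=0$, and let $T\to\infty$. We get $\osc(x_\PS)\le\osc(y)\le\Gamma\eta$.

If $\Algo$ preserves the mean, then $\Mean_\pi(f)=\Mean_\pi(\Psi y)=\Mean_\pi(y)$. Hence $\sum_i\pi_i\eta_i(x_i^*-y_i)=\sum_i\pi_i(y_i-f_i)=0$. It follows that $c^*$ is a convex combination of the entries of $y$. So is every entry of $x_\PS$, and the two differ by at most $\osc(y)$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Suppose that (i) fails. Then on some fixed network there are stable points with spread bounded away from zero, along a sequence with $\min_i\beta_i\to1$. By compactness and continuity, a subsequence converges to a nonconstant $x$ with $x=\Psi f$, where $f=\Algo(x)$. Thus $f$ is nonconstant and $\min f\le x_i\le\max f$ for all $i$. Since $\Psi_{ii}>0$, equality on either side forces $x_i=f_i$. By connectivity, some maximizer $u$ of $f$ has a neighbor $j$ with $f_j<f_u$. Lemma~\ref{lem:Psi}(i) gives $\Psi_{uj}>0$, so $x_u\ne f_u$. Likewise $x_v\ne f_v$ for some minimizer $v$. Hence $f$ exaggerates $x$, and (ii) fails.

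Conversely, suppose that $f=\Algo(x)$ exaggerates $x$, with $u,v$ as in the definition. For $i\notin\{u,v\}$, let $z_i=f_u$ if $x_i>f_i$, let $z_i=f_v$ if $x_i<f_i$, and let $z_i=f_i$ otherwise. Join $u$ and $v$ by an edge of weight $1$. Join every other $i$ to $u$ with weight $\epsilon(z_i-f_v)$ and to $v$ with weight $\epsilon(f_u-z_i)$, omitting edges of weight zero. The graph is connected, and $(Wf)_i=z_i$ for $i\notin\{u,v\}$. As $\epsilon\to0$, we have $(Wf)_u\to f_v$ and $(Wf)_v\to f_u$.

Fix a small $\epsilon>0$. For each $i$, either $x_i$ lies strictly between $f_i$ and $(Wf)_i$, or all three numbers are equal. So there is $\alpha_i\in(0,1)$ with $x_i=(1-\alpha_i)f_i+\alpha_i(Wf)_i$. With $K=1$ this says that $x=\Psi f$. Taking $x^*=f$ makes $x$ a stable point for every $\Db$.

If $x$ is nonconstant, this contradicts (i). If $x$ is constant, then all its entries equal $x_u$ and lie strictly between $\min f$ and $\max f$. By continuity, the entries of every $x'$ near $x$ lie strictly between $\min\Algo(x')$ and $\max\Algo(x')$. Thus $\Algo(x')$ exaggerates $x'$, and we apply the construction to a nonconstant such $x'$. \qed

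\subsection{Proof of Theorem~\ref{thm:cal}}

\paragraph{Part (a).}
Calibration means that $f^{(t+1)}=P_tx^{(t)}$, where $P_t$ averages uniformly within the cells of a partition, namely the level sets of $f^{(t+1)}$. Hence
\begin{equation}\label{eq:cal}
x^{(t+1)}=\Psi P_tx^{(t)}+\xi_t,\qquad\xi_t=\Psi(I-\Db)(x^*-f^{(t+1)}),
\end{equation}
and $\osc(\xi_t)\le2\delta$ with $\delta=\max_i(1-\beta_i)$. We claim that for any $n-1$ partitions, every entry of $\Psi P_{n-1}\cdots\Psi P_1$ is at least $(b/4)^{n-1}$.

Fix $j$. Let $z_0$ be the $j$th standard basis vector and let $z_t=\Psi P_tz_{t-1}$. Put $S_0=\{j\}$. Let $S_t'$ be the union of the cells of $P_t$ that meet $S_{t-1}$, and let $S_t$ consist of $S'_t$ and all its neighbors. By connectivity $S_{n-1}=[n]$, and we set $S_n=[n]$. Let $a_t$ be the minimum of $z_t$ on $S_t$.

We use twice that $p/(p+q)\ge2^{-q}$ for integers $p\ge1$ and $q\ge0$. First, a cell that meets $S_{t-1}$ has at most $|S_t'|-|S_{t-1}|$ members outside it. Therefore
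\[
(P_tz_{t-1})_i\ge2^{-(|S_t'|-|S_{t-1}|)}a_{t-1}\qquad\text{for }i\in S_t' .
\]
Second, a vertex $i\in S_t\setminus S_t'$ has a neighbor in $S_t'$, and all its neighbors lie in $S_{t+1}$. Therefore $\sum_{k\in S_t'}W_{ik}\ge2^{-(|S_{t+1}|-|S_t'|)}$. Lemma~\ref{lem:Psi}(i) gives $\Psi\ge b(I+W)$. Using the term $bI$ on $S_t'$ and the term $bW$ on $S_t\setminus S'_t$, we obtain
\[
a_t\ge b\,2^{-(|S_{t+1}|-|S_{t-1}|)}a_{t-1}.
\]
The differences $|S_{t+1}|-|S_{t-1}|$ for $t=1,\dots,n-1$ sum to at most $2(n-1)$. This proves the claim.

A row-stochastic matrix with all entries at least $a$ is the sum of $a\one\one^\top$ and a nonnegative matrix with row sums $1-na$. It therefore contracts the spread by the factor $1-na$. By~\eqref{eq:cal},
\[
\osc(x^{(t+n-1)})\le\big(1-n(b/4)^{n-1}\big)\osc(x^{(t)})+2(n-1)\delta .
\]
Taking the limit superior proves (a).

\paragraph{Part (b).}
Take a path $s_{-4N},\dots,s_{4N}$ and attach a leaf $l_k$ to $s_k$ for each $k\ne0$. Define a feature by $\ell(s_k)=k$ and $\ell(l_k)=k-\operatorname{sign}(k)$. It changes by one along every edge. Let $\Algo(x)=Px$, where $P$ averages uniformly over the level sets of $\ell$. This map is calibrated. For $1\le k<4N$ the level set $\{\ell=k\}$ is $\{s_k,l_{k+1}\}$. Let $x^*$ be the indicator of $\{\ell\le0\}$.

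By Lemma~\ref{lem:Psi}(iii), $M=P\Psi$ is the transition matrix of the following move: choose a uniform vertex of the current level set, then take $\tau$ steps of simple random walk. We first show that this move drifts outward.

Consider the infinite tree with vertices $s_k,l_k$ for all $k\in\mathbb Z$, where now $\ell(s_k)=k$ and $\ell(l_k)=k-1$ throughout. Let $(Z_j)$ be a simple random walk started uniformly in $\{s_k,l_{k+1}\}$, independent of $\tau$. Put $X=\ell(Z_\tau)-k$, whose law does not depend on $k$. The subscript of the vertex $Z_j$ is a martingale, and $\ell(Z_j)$ is that subscript minus the indicator that $Z_j$ is a leaf. The probability of being at a leaf is $\frac12$ for $j=0$ and at most $\frac13$ for $j\ge1$. Hence $\mathbb EX\ge\Pr(\tau\ge1)/6=\alpha/6$. Since $|X|\le\tau$, for $0<\theta\le\frac12\log(1/\alpha)$ we have
\[
\mathbb Ee^{-\theta X}\le1-\frac{\theta\alpha}6+\frac{\theta^2}2\mathbb E\big[\tau^2e^{\theta\tau}\big]\le1-\frac{\theta\alpha}6+\frac{\theta^2}2\sum_{j\ge1}j^2\alpha^{j/2}.
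\]
Fix $\theta=\theta(\alpha)$ in this range, small enough that the right side is at most $1$.

Return to the finite tree. Let $V=\min\{1,e^{-\theta(\ell-N)}\}$ and $\epsilon=\alpha^N+e^{-\theta N}\le2e^{-\theta N}$. We claim that $MV\le V+\epsilon\one$. Consider a vertex with feature $k$, and recall that $\Pr(\tau\ge N)\le\alpha^N$.
\begin{itemize}
\item If $k\le N$, then $MV\le1=V$ at this vertex.
\item If $N<k\le3N$, then on the event $\tau<N$ the walk visits only features in $[2,4N-1]$, where the two trees agree. So $MV\le e^{-\theta(k-N)}\mathbb Ee^{-\theta X}+\alpha^N\le V+\epsilon$.
\item If $k>3N$, then on the event $\tau<N$ the final feature exceeds $2N$. So $MV\le\epsilon$.
\end{itemize}
It follows that $M^tV\le V+t\epsilon\one$.

The stable point is unique because $\beta<1$ and $\Psi P$ is row-stochastic. Its predictions $f=Px_\PS$ satisfy $f=M((1-\beta)x^*+\beta f)$. Since $x^*\le V$,
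\[
f=(1-\beta)\sum_{t\ge0}\beta^tM^{t+1}x^*\le V+\frac\epsilon{1-\beta}\one .
\]
There are $4N+1\ge n/4$ vertices with $\ell\ge2N$. At each of them $V\le\epsilon$, and the level set has at most two members. Thus $(x_\PS)_i\le2f_i\le8e^{-\theta N}/(1-\beta)$ there. The tree and the partition are symmetric under $k\mapsto-k$, and $\one-x^*$ is bounded by the reflection of $V$. The same argument therefore bounds $1-(x_\PS)_i$ on $\{\ell\le-2N\}$. As $N\ge n/17$, we may take $c=\theta/17$. \qed

\subsection{Proof of Theorem~\ref{thm:ols}}

Call a vector even or odd according to its symmetry under $i\mapsto2N-i$. Since $\phi$ is odd and $\omega$ is even,
\[
\Algo(x)=\clip\big(a(x)\one+\theta(x)\phi\big),\qquad a(x)=\Mean_\omega(x),\quad\theta(x)=\frac{\langle\phi,x\rangle_\omega}{\langle\phi,\phi\rangle_\omega}.
\]
The functional $a$ vanishes on odd vectors, and $\theta$ vanishes on even vectors.

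\paragraph{Peer influence increases the slope.}
Let $h_i=1-i/N$ for $0\le i\le2N$. Let $e$ equal $1$ at node $0$, $-1$ at node $2N$, and $0$ elsewhere. Then $\phi=h-\gamma e$. Because $(1+\rho)(1-\gamma)=1+\gamma$, we also have $\omega_i\phi_i=d_i(h+\gamma e)_i$ for all $i$. The form $B(u,v)=\langle u,(I-\Psi)v\rangle_d$ is symmetric, so
\[
\langle\phi,(I-\Psi)\phi\rangle_\omega=B(h+\gamma e,h-\gamma e)=B(h,h)-\gamma^2B(e,e).
\]
Parts (iii) and (i) of Lemma~\ref{lem:Psi} give, respectively,
\begin{align*}
B(h,h)&\le m\,\cL(h)=\frac{2m}N\le\frac{2\alpha}{(1-\alpha)N},\\
B(e,e)&=\sum_{i<j}d_i\Psi_{ij}(e_i-e_j)^2\ge\alpha(1-\alpha)\cL(e)=2\alpha(1-\alpha).
\end{align*}
By the choice of $N$, $B(h,h)<\gamma^2B(e,e)$. This means that $\lambda:=\theta(\Psi\phi)>1$. Set $\beta_0=1/\lambda$.

\paragraph{Clipping does not undo the increase.}
Let $\mathcal C$ be the cone of odd vectors that are nonnegative at all $i<N$. Odd vectors vanish at node $N$, so $W$ maps $\mathcal C$ into itself. Hence so does $\Psi=\mathbb E[W^\tau]$, which also preserves parity. Since $\phi\in\mathcal C$, we have $\theta(\Psi v)\ge0$ for all $v\in\mathcal C$. The odd part of $x^*$ lies in $\mathcal C$ and is positive at all $i<N$. Thus $\theta(\Psi x^*)\ge0$ and $\theta(x^*)>0$.

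Suppose that $x$ has $a=a(x)\in[\frac14,\frac34]$ and $\theta=\theta(x)>0$. Let $f=\Algo(x)$ and $x'=\Psi((1-\beta)x^*+\beta f)$. The even part of $f$ has entries $\frac12[\clip(a+\theta\phi_i)+\clip(a-\theta\phi_i)]$, and each of these lies between $a$ and $\frac12$. Hence $a(\Psi f)\in[\frac14,\frac34]$. Put $\bar\theta=\min\{\theta,\frac14\}$. For $i<N$ we have $0<\phi_i\le1$, so $a\pm\bar\theta\phi_i\in[0,1]$. By monotonicity of clipping, the odd part of $f$ satisfies
\[
\tfrac12\big[\clip(a+\theta\phi_i)-\clip(a-\theta\phi_i)\big]\ge\bar\theta\phi_i\qquad(i<N).
\]
So the odd part of $f-\bar\theta\phi$ lies in $\mathcal C$, and $\theta(\Psi f)\ge\lambda\bar\theta$. Altogether,
\begin{equation}\label{eq:grow}
a(x')\in[\tfrac14,\tfrac34],\qquad\theta(x')\ge\beta\lambda\min\{\theta(x),\tfrac14\}.
\end{equation}

\paragraph{Conclusion.}
Since $\beta\lambda>1$, iterating~\eqref{eq:grow} from $x^{(0)}=x^*$ gives $\theta(x^{(t)})\ge\frac14$ for all large $t$. Moreover, the set $\{x\in[0,1]^n:a(x)\in[\frac14,\frac34],\ \theta(x)\ge\frac14\}$ is compact and convex, contains $\frac12\one+\frac14\phi$, and is mapped into itself by $x\mapsto x'$. By Brouwer's theorem it contains a stable point.

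It remains to pass from slope to spread. Since $\gamma\le\frac13$ we have $N\ge10$, and so
\[
\Var_\omega(\phi)\ge\frac4{4N+2}\sum_{k=1}^{N-1}\frac{k^2}{N^2}=\frac{(N-1)(2N-1)}{3N(2N+1)}\ge\frac14 .
\]
Thus $\osc(x)^2\ge4\Var_\omega(x)\ge4\theta(x)^2\Var_\omega(\phi)\ge\theta(x)^2$ for every $x$, which proves both assertions. \qed

\end{document}
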